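# Optimal sample complexity for learning Latent $k$-polytopes without moment assumptions, and applications to Ad-Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Kannan showed that $O^*(dk/\beta)$ perturbed points suffice to learn the vertices of a latent $k$-polytope in $\ell_1$ norm, when the perturbations are sub-Gaussian with variance parameter $1/\beta$. We remove the sub-Gaussian assumption. The perturbations need not have a mean, and the norm is arbitrary.

Suppose a fraction $\gamma$ of the data comes from near each vertex, and in any fixed direction a fraction at most $p\le\gamma/4$ overshoots the polytope by more than a small tolerance. Suppose also that a directional median can locate one vertex from $N$ labelled points. At fixed accuracy, the sample complexity is then
$$\Theta\Big(\frac1\gamma\Big(N\,\frac{\ln(1/p)}{\ln(\gamma/p)}+\ln k\Big)\Big).$$
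The conditions on the tolerance and on $p$ are necessary up to constants. In $\ell_1$ norm, the bound $O^*(dk/\beta)$ survives with $1/\beta$ replaced by a squared *quartile* of the perturbations of the near-vertex points. For topic models, the vocabulary size is replaced by the effective support size of a single topic.

## 1. Introduction

In the Latent $k$-polytope (LkP) problem, one observes perturbed points of an unknown polytope $K\subset\mathbf R^d$ and must find its $k$ vertices. Topic models and other Ad-Mixtures are instances.

Theorem 4.1 of Bhattacharyya & Kannan (2020b), which we call BK, bounds the sample complexity in $\ell_1$ norm. Scale $K$ to have diameter one. The theorem assumes that each vertex is $2\varepsilon$ away from the hull of the others, that a fraction $\gamma$ of the latent points lies within $O(\varepsilon^2)$ of each vertex, and that sums of perturbations are sub-Gaussian with $\beta\gtrsim\ln(1/\gamma)/\varepsilon^4$. The proof makes the average of *every* $\gamma n$ data points accurate to order $\varepsilon^2$. This takes about $d/(\beta\gamma\varepsilon^4)$ samples, which is $O^*(dk/\beta)$ for constant $\varepsilon$ and $\gamma\approx1/k$.

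That method needs light tails. Under multivariate Cauchy noise, for example, an average is as noisy as a single point. We show that the learning problem itself does not need them.

**Contributions.**

- Theorem 3.1 holds in every norm, under probability bounds on a single observation. It reduces learning $K$ to locating one vertex from labelled data. The learner is not told $k$.
- Theorem 3.2 specializes this to $\ell_1$. The dimension enters only through $d\sigma^2/\varepsilon^2$, where $\sigma$ is a quartile of the noise near the vertices.
- Section 4 treats polynomial tails, recovers the BK theorem up to absolute constants, and gives a vocabulary-free bound for topic models.
- Section 5 proves matching lower bounds. It also shows that relaxing our noise conditions by a constant factor makes learning impossible.

As in BK, only the number of samples is optimized. The learner uses exhaustive search.

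**Related work.** Efficient LkP algorithms (Bhattacharyya & Kannan, 2020a; Bakshi et al., 2021; Bhattacharyya et al., 2021; 2023) work in Euclidean norm and assume a small mean squared perturbation in every direction. Nadisic et al. (2021) propose medians as an alternative to subset averages. For a fixed number of well-conditioned sparse topics, Tran et al. (2023) obtain logarithmic dependence on the vocabulary size.

We borrow several tools. Building a list from small subsets of the data comes from sample compression for mixtures (Ashtiani et al., 2018). Directional medians in general norms, and their analysis by contraction, come from Lugosi & Mendelson (2019). PAC-Bayesian control of the number of large projections appears in Oliveira & Rico (2022), building on Catoni & Giulini (2017). Our final selection step is the minimum distance rule of Yatracos (1985). Lemma 3.6 builds on the regions of attraction in BK. The main new step is Lemma 3.5, which selects a polytope although the data may overshoot $K$ badly in data-dependent directions.

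## 2. Preliminaries

Let $\|\cdot\|$ be any norm on $\mathbf R^d$, with unit ball $B$ and dual unit ball $B^*$. For $\ell_1$, we have $B^*=[-1,1]^d$. Write $CH$ for convex hull and $h_W(v)=\max_{x\in W}v\cdot x$. The letters $c,C$ denote positive absolute constants that may vary, and $c_0=10^{-6}$.

A finite set is *$\delta$-separated* if it has at least two points, each at distance at least $\delta$ from the convex hull of the others. The data $A_1,\dots,A_n$ are independent copies of a random vector $A$.

**(S) Separation.** $K=CH(M_1,\dots,M_k)$ has diameter at most $1$, and $\{M_1,\dots,M_k\}$ is $\delta$-separated.

**(V) Mass near the vertices.** For each $\ell$ there is an event $E_\ell$ with $\Pr(E_\ell)\ge\gamma$ and
$$\Pr\big(|v\cdot(A-M_\ell)|>\tau\mid E_\ell\big)\le 1/4\qquad\text{for all }v\in B^*.$$

**(T) Overshoot.** $\Pr\big(v\cdot A>h_K(v)+\tau\big)\le p$ for all $v\in B^*$.

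If $A=P+\xi$ with a latent point $P\in K$, then (T) follows from $\Pr(v\cdot\xi>\tau)\le p$. The events $E_\ell$ are not observed. We call a data point *$\ell$-pure* if its copy of $E_\ell$ occurs, and write $\mu_\ell$ for the law of $A$ given $E_\ell$.

A learner *has error $\varepsilon$* if it outputs exactly $k$ points which, after renumbering, satisfy $\|\widehat M_\ell-M_\ell\|\le\varepsilon$. Throughout, $\eta=\varepsilon/128$.

**Definition 2.1.** Put
$$Z(x;Y_1,\dots,Y_N)=\max_{v\in B^*}\#\{j:|v\cdot(Y_j-x)|>\eta\}.$$
The point $x$ is a *median* of $Y_1,\dots,Y_N$ if this number is at most $N/3$. An integer $N\ge1$ is *adequate* if, for each $\ell$ and independent $Y_j\sim\mu_\ell$,
$$\mathbf E\,Z(M_\ell;Y_1,\dots,Y_N)\le0.3N.$$

Any two medians of the same points are within $2\eta$ of each other. Indeed, in each direction some $Y_j$ is within $\eta$ of both.

## 3. Sample complexity of LkP without moments

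For $0<p\le\gamma/4$ define
$$\Lambda=\frac{\ln(1/p)}{\ln(\gamma/p)}.$$
Then $1\le\Lambda\le\ln(e/\gamma)$, and $\Lambda\le2$ when $p\le\gamma^2$.

**Theorem 3.1.** *Let $0<\varepsilon\le\delta$ and $0<\zeta<1$. Assume (S), (V) and (T), with $\tau\le c_0\varepsilon\delta$ and $0<p\le\gamma/4$, and let $N$ be adequate. There is a learner, given only $\varepsilon,\delta,\gamma,N$ and the data, that has error $\varepsilon$ with probability at least $1-\zeta$ whenever*
$$n\ \ge\ \frac C\gamma\Big(N\Lambda+\ln\frac k\zeta\Big).\tag{1}$$

**Theorem 3.2 ($\ell_1$ norm).** *Assume (S) and (T) in $\ell_1$ norm, with parameters as in Theorem 3.1, and let $0<\sigma\le\tau/2$. Suppose $A=P+\xi$. Suppose that for each $\ell$ there is an event $E_\ell$ of probability at least $\gamma$, on which $\|P-M_\ell\|\le\tau/2$, such that*
$$\Pr\big(|v\cdot\xi|>\sigma\mid E_\ell\big)\le1/4\qquad\text{for all }v\in[-1,1]^d.$$
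*Then error $\varepsilon$ is achieved with probability at least $1-\zeta$ whenever*
$$n\ \ge\ \frac C\gamma\Big(\Big(1+\frac{d\sigma^2}{\varepsilon^2}\Big)\Lambda+\ln\frac k\zeta\Big).\tag{2}$$

### The learner

Take three disjoint batches of $t=\lfloor n/3\rfloor$ points, and put $g=\gamma t$. For $v\in\mathbf R^d$, let $\hat h_b(v)$ be the $\lceil g/3\rceil$-th largest value of $v\cdot A_j$ in batch $b$. Every choice below is made by a fixed rule that uses only the objects named in that choice. If a required object does not exist, the learner fails.

**Stage 1 (list).** For each $N$-subset of batch 1 that has a median, put one of its medians in a list $L$.

**Stage 2 (shape).** A *candidate* is a $\delta/2$-separated subset of $L$. For a candidate $W$ and $x\in L$, choose by duality a direction $v=v(x,W)\in B^*$ with
$$v\cdot x-h_W(v)=\mathrm{Dist}(x,CH(W)).$$
Call $W$ *admissible* if
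$$\hat h_2(v(x,W))\le h_W(v(x,W))+3\eta\qquad\text{for all }x\in L.$$
Choose an admissible $\widehat W$ that is contained in $CH(W)+6\eta B$ for every admissible $W$.

**Stage 3 (vertices).** For each $w_i\in\widehat W$, choose $u_i\in B^*$ with
$$u_i\cdot(w_i-w_j)\ge\delta/2\qquad\text{for all }j\ne i.\tag{3}$$
Form a set $F$ by choosing, for each pair $x,x'\in L$, one $f\in B^*$ with $f\cdot(x-x')=\|x-x'\|$. With $\rho=\delta/4$, put
$$D_i(f)=\frac{\hat h_3(u_i+\rho f)-\hat h_3(u_i-\rho f)}{2\rho}.$$
For each $i$, output a point $\widehat M_i$ minimizing $\max_{f\in F}|f\cdot x-D_i(f)|$ over $x\in L$.

### The lemmas

Lemmas 3.3–3.6 are stated under the hypotheses of Theorem 3.1. The first two concern a single batch, whose index we omit.

**Lemma 3.3.** *Fix $\ell$ and $u\in B^*$. With probability at least $1-Ce^{-cg}$, all of the following hold.*

1. *$M_\ell$ is a median of some $N$-subset of the batch.*
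2. *$\hat h(v)\ge v\cdot M_\ell-\eta$ for all $v\in B^*$.*
3. *$\hat h(u+\rho f)\ge(u+\rho f)\cdot M_\ell-\tau-\rho\eta$ for all $f\in B^*$.*

**Lemma 3.4.** *For each fixed $v\in\mathbf R^d$,*
$$\Pr\big(\hat h(v)>h_K(v)+\tau\|v\|_*\big)\le e^{-cg\ln(\gamma/p)}.$$

**Lemma 3.5 (Least admissible set).** *Suppose $x_1,\dots,x_k\in L$ satisfy $\|x_\ell-M_\ell\|\le2\eta$. Then $W^*=\{x_1,\dots,x_k\}$ is a candidate. Suppose also that*

*(a) $\hat h_2(v)\ge h_K(v)-\eta$ for all $v\in B^*$, and*

*(b) $\hat h_2(v)\le h_K(v)+\eta$ for the directions $v=v(x,W^*)$, $x\in L$.*

*Then $\widehat W$ exists, and for every choice of it, $CH(\widehat W)$ is within Hausdorff distance $8\eta$ of $K$.*

**Lemma 3.6 (Exposing directions).** *Let $w_1,\dots,w_r$ and $u_1,\dots,u_r\in B^*$ satisfy (3). Suppose $CH(w_1,\dots,w_r)$ is within Hausdorff distance $\delta/16$ of $K$. Then $r=k$ and, after renumbering the vertices,*
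$$u_i\cdot(M_i-M_\ell)\ge\delta/4\qquad\text{for all }\ell\ne i.$$

The next two lemmas supply adequate values of $N$.

**Lemma 3.7.** *Let $\xi_1,\dots,\xi_N$ be i.i.d., with $\Pr(|v\cdot\xi_1|>\sigma)\le1/4$ for all $v\in[-1,1]^d$. If $b\ge1800\sigma>0$ and $N\ge100\,d\,(1800\sigma/b)^2$, then*
$$\mathbf E\max_{v\in[-1,1]^d}\#\{j:|v\cdot\xi_j|>b\}\le0.3N.$$

**Lemma 3.8.** *In any norm, assume (V) with $\tau\le\eta/2$. Then $N$ is adequate if, for each $\ell$, independent $Y_j\sim\mu_\ell$ and independent uniform signs $\chi_j$ satisfy*
$$\mathbf E\Big\|\frac1N\sum_{j=1}^N\chi_j(Y_j-M_\ell)\Big\|\le\frac\eta{80}.$$

## 4. Applications

In this section (S) holds, $\varepsilon\le\delta$ and $\tau=c_0\varepsilon\delta$. All sample sizes are for error $\varepsilon$ with probability $1-\zeta$. In the first two corollaries the norm is $\ell_1$, $A=P+\xi$ with $P\in K$, and $\Pr(\|P-M_\ell\|\le\tau/2)\ge\gamma$ for each $\ell$.

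**Corollary 4.1 (Polynomial tails).** *Let $\alpha\ge1$ and $\kappa>0$. Suppose $\Pr(|v\cdot\xi|>x\mid P)\le(\kappa/x)^\alpha$ for all $v\in[-1,1]^d$ and $x>0$. If $\kappa\le\gamma^{1/\alpha}\tau/8$, then*
$$n=O\Big(\frac1\gamma\Big(\Big(1+\frac{d\kappa^2}{\varepsilon^2}\Big)\ln\frac e\gamma+\ln\frac k\zeta\Big)\Big)$$
*samples suffice. If $\kappa\le\gamma^{2/\alpha}\tau/8$, the factor $\ln(e/\gamma)$ can be dropped.*

The case $\alpha=1$ includes the Cauchy perturbation $\xi=\kappa G/(\sqrt d\,|G_0|)$, where $G\in\mathbf R^d$ and $G_0\in\mathbf R$ are independent standard Gaussians. An average of independent copies of $\xi$ has the same law as $\xi$, with $\ell_1$ norm typically of order $\kappa\sqrt d$. For large $d$, a typical subset average is therefore far from $K$ at every sample size.

**Corollary 4.2 (The setting of BK).** *Suppose that for some integer $r\ge1$, all $v\in\{-1,1\}^d$ and all $\lambda>0$,*
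$$\Pr\Big(\frac1r\sum_{j=1}^rv\cdot\xi_j\ge\lambda\Big)\le C_0e^{-\beta\lambda^2r},$$
*where $C_0$ is an absolute constant. If $\beta\ge C\ln(2/\gamma)/(\varepsilon\delta)^2$, then $n=O\big(\gamma^{-1}(d/(\beta\varepsilon^2)+\ln(k/\zeta))\big)$ samples suffice.*

Taking $\delta=2\varepsilon$ shows that Theorem 3.1 contains the BK theorem for i.i.d. data, up to absolute constants.

In a topic model, the $M_\ell$ are probability vectors on $d$ words. A document draws weights $\theta$ from an arbitrary law on the simplex, and then $m$ independent words from $P=\sum_\ell\theta_\ell M_\ell$. The vector $A$ records the word frequencies. We use the norm $\frac12\|\cdot\|_1$, so that $K$ has diameter at most one. Put
$$s=\max_\ell\Big(\sum_{i=1}^d\sqrt{M_\ell(i)}\Big)^2.$$
By Cauchy–Schwarz, $s$ is at most the largest support size of a topic.

**Corollary 4.3 (Topic models).** *Suppose $\Pr(\theta_\ell\ge1-\tau/2)\ge\gamma$ for each $\ell$, and $m\ge C\ln(2/\gamma)/(\varepsilon\delta)^2$. Then*
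$$n=O\Big(\frac1\gamma\Big(\frac s{m\varepsilon^2}+\ln\frac k\zeta\Big)\Big)$$
*documents suffice. For LDA with all Dirichlet parameters $1/k$, one may take $\gamma=\tau/(\pi k)$. For constant $\varepsilon,\delta,\zeta$ this gives $O(ks/m+k\ln k)$ documents.*

The supports are unknown to the learner, and the topics need not be linearly independent.

## 5. Lower bounds

Here a learner *succeeds* on a class if it has error $\varepsilon$ with probability at least $0.9$ on every member. It may be randomized and may know all the parameters. Let $0<\varepsilon\le1/16$.

**Theorem 5.1.** *Fix $\varepsilon$ and $\tau>0$. Let $\delta\le1/2$, $k\ge2$, $k\gamma\le1/2$, $0<p\le\gamma/4$ and $N\ge10/\eta$. Consider the instances in $\ell_\infty$ norm, in all dimensions, that satisfy (S), (V) and (T) and for which $N$ is adequate. Success on this class requires*
$$n\ge c(\varepsilon,\tau)\,\frac{N\Lambda+\ln k}{\gamma}.$$

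Thus (1) has the right joint dependence on $N,\gamma,p$ and $k$, including the factor $\Lambda$.

**Theorem 5.2.** *Let $\delta\le1/2$, $d\ge2k\ge4$, $k\gamma\le1$ and $\tau\ge\sigma\max(2,\sqrt{\ln(1/p)})$. Success on the instances of Theorem 3.2 requires*
$$n\ge\frac c\gamma\Big(\frac{d\sigma^2}{\varepsilon^2}+\ln k\Big).$$

In this range, at constant confidence, (2) is optimal up to an absolute constant when $p\le\gamma^2$. For larger $p$ it is optimal up to $\Lambda\le\ln(e/\gamma)$. We do not know whether $\Lambda$ must multiply the dimension term in $\ell_1$ norm.

**Theorem 5.3.** *Let $\varepsilon\le\delta\le1/16$ and $\gamma\le1/8$. Consider instances in the $\ell_1$ plane that satisfy (S) and have $\Pr(A=M_\ell)\ge\gamma$ for every $\ell$. For no $n$ does a learner succeed on any one of the following subclasses.*

1. *Those satisfying (T) with $\tau=0$ and $p=\gamma$.*
2. *Those satisfying (T) with $\tau=8\varepsilon\delta$ and $p=0$.*
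3. *For any given $\alpha\ge1$, those with $A=P+\xi$, $P\in K$, $\Pr(P=M_\ell)\ge\gamma$, $\mathbf E[\xi\mid P]=0$ and $\mathbf E[\|\xi\|^\alpha\mid P]^{1/\alpha}\le128\gamma^{1/\alpha}\varepsilon\delta$.*

Parts 1 and 2 show that both noise conditions of Theorem 3.1 are sharp up to constants. Part 3 shows the same for the first condition on $\kappa$ in Corollary 4.1, even for centered noise.

## A. Section 3: Intuition behind the learner

The quantile $\hat h(v)$ estimates $h_K(v)$, and its two kinds of error behave differently. It is not too small in *any* direction, because the pure points hold it up. This depends only on the noise of the pure points. On the other hand, it is guaranteed not to be too large only in directions fixed in advance. The remaining points may be much noisier, and a direction chosen after seeing them can make $\hat h$ large.

The list $L$ contains a good approximation to each vertex. A union bound over its $k$-subsets would cost an extra factor $k$ in the sample size. Stage 2 avoids this as follows.

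- The uniform lower estimate shows that every admissible set nearly contains $K$ in its hull.
- The upper estimate is used only to show that one set, $W^*$, is admissible. This involves just $|L|$ directions.

A nearly least admissible set is therefore close to $K$.

Close polytopes can still have distant vertices when the corners are flat. However, since both vertex sets are separated, a counting argument shows that each $u_i$ exposes exactly one true vertex. Near $u_i$ the function $h_K$ is then linear with gradient $M_i$. Stage 3 reads off this gradient on fresh data.

### A.1. Proofs for Section 3

**Proof: (Of Theorem 3.1)** By (1), $g\ge C'(N\Lambda+\ln(k/\zeta))$, where $C'$ can be made as large as we wish. We have $|L|\le(et/N)^N$, $\ln(1/\gamma)\le\Lambda\ln(\gamma/p)$ and $\ln(\gamma/p)>1$. Hence
$$\ln|L|\le N\Big(1+\ln\frac gN\Big)+N\ln\frac1\gamma\le\frac{2+\ln C'}{C'}\;g\ln\frac\gamma p.\tag{A.1}$$
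We discard a few bad events in each stage, and add up their probabilities at the end.

*Stage 1.* Apply Lemma 3.3(1) for each $\ell$. Two medians of a set are within $2\eta$, so there are $x_\ell\in L$ with $\|x_\ell-M_\ell\|\le2\eta$. Condition on batch 1 and fix these points.

*Stage 2.* The directions $v(x,W^*)$ are now fixed. Lemma 3.3(2), applied for each $\ell$, gives hypothesis (a) of Lemma 3.5. Since $\tau\le\eta$, at most $|L|$ applications of Lemma 3.4 give hypothesis (b). So $CH(\widehat W)$ is within $8\eta\le\delta/16$ of $K$. By Lemma 3.6, $|\widehat W|=k$, and after renumbering $u_i\cdot(M_i-M_\ell)\ge\delta/4$ for $\ell\neq i$. Condition on batch 2 as well.

*Stage 3.* Let $v=u_i\pm\rho f$ with $f\in F$. Since $K$ has diameter at most one and $\rho=\delta/4$, we have $h_K(v)=v\cdot M_i$. Also $\|v\|_*\le2$. Apply Lemma 3.3(3) to each pair $(i,u_i)$, and Lemma 3.4 to these at most $2k|L|^2$ directions. For all of them,
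$$-\tau-\rho\eta\ \le\ \hat h_3(v)-v\cdot M_i\ \le\ 2\tau .$$
Therefore
$$|D_i(f)-f\cdot M_i|\le\frac{3\tau+\rho\eta}{2\rho}=\frac{6\tau}\delta+\frac\eta2\le\eta .$$
So $x_i$ has objective value at most $3\eta$ in Stage 3, and the same holds for the minimizer $\widehat M_i$. Using the $f\in F$ chosen for the pair $\widehat M_i,x_i$, we get $\|\widehat M_i-x_i\|\le6\eta$. Hence $\|\widehat M_i-M_i\|\le8\eta\le\varepsilon$.

The total failure probability is at most
$$3kCe^{-cg}+3k\,(et/N)^{2N}e^{-cg\ln(\gamma/p)}.$$
By the estimate in (A.1), this is at most $\zeta$ when $C'$ is large. ∎

**Proof: (Of Lemma 3.3)** Let $T\ge N$, let $Y_1,\dots,Y_T\sim\mu_\ell$ be independent, and write $Z_T=Z(M_\ell;Y_1,\dots,Y_T)$. For each $v$, the fraction of exceptional indices in $[T]$ is the average of the same fraction over all $N$-subsets of $[T]$. Thus $\mathbf EZ_T/T\le\mathbf EZ_N/N\le0.3$. Changing one point changes $Z_T$ by at most one. The bounded difference inequality gives
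$$\Pr(Z_T>T/3)\le e^{-T/450}.\tag{A.2}$$

Now let $T$ be the number of $\ell$-pure points in the batch. By Chernoff's bound, $T\ge0.95g$ except with probability $e^{-g/800}$. Condition on the set of pure indices, with $T\ge0.95g$. The pure points are then independent with law $\mu_\ell$.

They contain $\lfloor T/N\rfloor\ge g/(2N)$ disjoint blocks of size $N$. By (A.2) and independence, $M_\ell$ is a median of none of these blocks with probability at most $e^{-g/900}$. This proves part 1.

By (A.2) and Hoeffding's inequality, both of the following hold except with probability $2e^{-cg}$:

- for every $v\in B^*$, at most $T/3$ pure points have $|v\cdot(A_j-M_\ell)|>\eta$;
- at most $0.3T$ pure points have $|u\cdot(A_j-M_\ell)|>\tau$.

The first gives part 2, because $2T/3\ge g/3$. For any $f\in B^*$, the two together leave at least $11T/30>g/3$ points with $(u+\rho f)\cdot(A_j-M_\ell)\ge-\tau-\rho\eta$. This gives part 3. ∎

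**Proof: (Of Lemma 3.4)** The case $v=0$ is trivial. Otherwise the event requires at least $g/3$ points to overshoot, and by (T) each does so independently with probability at most $p$. With $y=\gamma/(3p)\ge4/3$, Chernoff's bound on this probability is
$$\exp\big(-\tfrac g3(\ln y-1+1/y)\big).$$
The ratio $(\ln y-1+1/y)/\ln(3y)$ is continuous and positive on $[4/3,\infty)$, and tends to $1$. So it is bounded below by a positive constant. ∎

**Proof: (Of Lemma 3.5)** The set $W^*$ is $(\delta-4\eta)$-separated, so it is a candidate. Its hull is within Hausdorff distance $2\eta$ of $K$. By (b), each $v=v(x,W^*)$ satisfies $\hat h_2(v)\le h_{W^*}(v)+3\eta$. Thus $W^*$ is admissible.

Let $W$ be any admissible set, and take $v=v(x_\ell,W)$. By (a),
$$v\cdot x_\ell\le h_K(v)+2\eta\le\hat h_2(v)+3\eta\le h_W(v)+6\eta.$$
So $\mathrm{Dist}(x_\ell,CH(W))\le6\eta$ for all $\ell$. This shows that $W^*$ is a valid choice for $\widehat W$.

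For any valid choice, taking $W=\widehat W$ above gives $W^*\subset CH(\widehat W)+6\eta B$. The definition of $\widehat W$ gives $\widehat W\subset CH(W^*)+6\eta B$. The two hulls are therefore within $6\eta$ of each other, and the claim follows. ∎

**Proof: (Of Lemma 3.6)** For each $\ell$, choose a convex combination $\sum_j\lambda_{\ell j}w_j$ within $\delta/16$ of $M_\ell$. By (3),
$$u_i\cdot M_\ell\le u_i\cdot w_i-(1-\lambda_{\ell i})\frac\delta2+\frac\delta{16}.\tag{A.3}$$
Let $\pi(i)$ be an index maximizing $u_i\cdot M_\ell$. Since $w_i$ is within $\delta/16$ of $K$,
$$u_i\cdot M_{\pi(i)}\ge u_i\cdot w_i-\frac\delta{16}.\tag{A.4}$$
Together these give $\lambda_{\pi(i),i}\ge3/4$. A convex combination has at most one such weight, so $\pi$ is injective and $r\le k$.

By (S), the $M_\ell$ also admit directions satisfying (3). Exchanging the roles of the two sets gives $k\le r$. So $\pi$ is a bijection, and we renumber to make it the identity.

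For $\ell\ne i$ we now have $\lambda_{\ell i}\le1-\lambda_{\ell\ell}\le1/4$. Then (A.3) and (A.4) give $u_i\cdot(M_i-M_\ell)\ge3\delta/8-\delta/8=\delta/4$. ∎

**Intuition.** Lemma 3.7 must control all directions with possibly far fewer than $d$ points, so a net of the cube is too costly. We replace $v$ by a random direction that has only a slight bias toward $v$. A projection far above the quartile is still detected by this random direction. The cost is the relative entropy of the bias, which is quadratic in its size.

**Proof: (Of Lemma 3.7)** Put $a=1800\sigma/b\le1$. Let $U$ be the uniform law on $[-1,1]^d$. For $v$ in the cube, let $U_v$ have density $\prod_i(1+av_iw_i)$ with respect to $U$. Then $U_v$ is log-concave and has mean $av/3$. By Jensen's inequality,
$$\mathrm{KL}(U_v\|U)\le\ln\prod_i\Big(1+\frac{a^2v_i^2}3\Big)\le\frac{a^2d}3.$$

We use two published facts. One-dimensional marginals of a log-concave density are log-concave (Prékopa, 1973). A log-concave density $\psi$ on $\mathbf R$ with mean $\bar x$ satisfies $\sup\psi\le e\,\psi(\bar x)$ (Fradelizi, 1997). The second fact implies $\psi\ge\psi(x)/e$ between $x$ and $\bar x$. Hence $\psi(x)\le e/|x-\bar x|$.

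Fix a vector $\xi$ with $|v\cdot\xi|>b$, and let $w\sim U_v$. The mean of $w\cdot\xi$ exceeds $ab/3=600\sigma$ in absolute value. So
$$\Pr_w(|w\cdot\xi|\le\sigma)\le\frac{2e}{599}<0.01.$$

Let $H(w)=\#\{j:|w\cdot\xi_j|>\sigma\}$. For every sample and every $v$, the last bound and the variational formula for relative entropy give
$$0.99\,\#\{j:|v\cdot\xi_j|>b\}\le\mathbf E_{U_v}H\le\frac{5a^2d}3+5\ln\mathbf E_Ue^{H/5}.$$
The right side does not depend on $v$.

For fixed $w$, $H(w)$ is binomial with mean at most $N/4$. Hoeffding's lemma gives $\mathbf Ee^{H(w)/5}\le e^{N/20+N/200}$. Take the maximum over $v$ and then the expectation over the sample. By Jensen's inequality and Fubini's theorem,
$$0.99\;\mathbf E\max_v\#\{j:|v\cdot\xi_j|>b\}\le\frac{5a^2d}3+0.275N\le0.292N,$$
where we used $N\ge100a^2d$. ∎

**Proof: (Of Theorem 3.2)** Condition (V) holds because $\sigma+\tau/2\le\tau$. On $E_\ell$, the inequality $|v\cdot(A-M_\ell)|>\eta$ implies $|v\cdot\xi|>\eta/2$. The value of $c_0$ ensures $\eta/2\ge1800\sigma$. Apply Lemma 3.7 with $b=\eta/2$ to the law of $\xi$ given $E_\ell$. It shows that $N=\lceil Cd\sigma^2/\varepsilon^2\rceil$ is adequate. Now use Theorem 3.1. ∎

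**Proof: (Of Lemma 3.8)** Let $\varphi$ be $0$ on $[-\eta/2,\eta/2]$, $1$ outside $[-\eta,\eta]$, and linear in between. It is $2/\eta$-Lipschitz, and (V) gives $\mathbf E\varphi(v\cdot(Y_j-M_\ell))\le1/4$. By symmetrization and the contraction principle,
$$\mathbf EZ\le\mathbf E\max_{v\in B^*}\sum_j\varphi(v\cdot(Y_j-M_\ell))\le\frac N4+\frac4\eta\,\mathbf E\Big\|\sum_j\chi_j(Y_j-M_\ell)\Big\|\le0.3N.\qquad∎$$

## B. Proofs for Section 4

In the first two proofs, $E_\ell=\{\|P-M_\ell\|\le\tau/2\}$.

**Proof: (Of Corollary 4.1)** The quartile condition of Theorem 3.2 holds with $\sigma=4\kappa\le\tau/2$. The overshoot probability is at most $(\kappa/\tau)^\alpha$. So (T) holds with $p=\gamma/4$ in the first case, and with $p=\gamma^2/4$ in the second. ∎

**Proof: (Of Corollary 4.2)** Fix a sign vector $v$ and put $S=\sum_{j\le r}v\cdot\xi_j$. For $z>0$, integrating the tail bound gives
$$\mathbf Ee^{zS}\le1+C_0z\sqrt{\pi r/\beta}\;e^{z^2r/(4\beta)}\le C_1e^{z^2r/(2\beta)},$$
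with an absolute constant $C_1\ge1$. By independence we may take $r$-th roots:
$$\mathbf Ee^{z\,v\cdot\xi}\le C_1e^{z^2/(2\beta)}.\tag{B.1}$$
The left side is convex in $v$, so (B.1) holds on the whole cube. Thus $\Pr(v\cdot\xi>x)\le C_1e^{-\beta x^2/2}$ for $x>0$.

Conditioning on $E_\ell$ multiplies these two bounds by at most $1/\gamma$. The hypothesis on $\beta$ therefore gives (V), and (T) with $p=\gamma^2/4$.

For $N$ pure points, combine the conditional form of (B.1) with the exponential maximal inequality over the $2^d$ sign vectors. This gives
$$\mathbf E\Big\|\frac1N\sum_j\chi_j(Y_j-M_\ell)\Big\|\le\frac\tau2+\sqrt{\frac2\beta\Big(\frac{d\ln2}N+\ln\frac{C_1}\gamma\Big)}.$$
The right side is at most $\eta/80$ for $N=\lceil Cd/(\beta\varepsilon^2)\rceil$. Apply Lemma 3.8 and Theorem 3.1. ∎

**Proof: (Of Corollary 4.3)** Here $B^*=[-\frac12,\frac12]^d$. Let $E_\ell=\{\theta_\ell\ge1-\tau/2\}$. On this event $\|P-M_\ell\|\le\tau/2$. By Hoeffding's inequality,
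$$\Pr\big(|v\cdot(A-P)|>\tau/2\mid\theta\big)\le2e^{-m\tau^2/2}\le\gamma^2/4.$$
This gives (V), and (T) with $p=\gamma^2/4$.

In an $\ell$-pure document $Y$, replace each word drawn from another topic by a fresh draw from $M_\ell$. The result $Y'$ consists of $m$ independent words from $M_\ell$, and $\mathbf E\|Y-Y'\|\le\tau/2$. Bounding each coordinate by its standard deviation,
$$\mathbf E\Big\|\frac1N\sum_j\chi_j(Y_j-M_\ell)\Big\|\le\frac\tau2+\frac12\sum_i\sqrt{\frac{M_\ell(i)}{mN}}\le\frac\tau2+\frac12\sqrt{\frac s{mN}}.$$
By Lemma 3.8, $N=\lceil Cs/(m\varepsilon^2)\rceil$ is adequate. Apply Theorem 3.1.

For LDA, $\theta_\ell$ has density
$$\frac{\sin(\pi/k)}\pi\,x^{1/k-1}(1-x)^{-1/k}\ \ge\ \frac2{\pi k}\qquad(0<x<1).$$
Hence $\Pr(E_\ell)\ge\tau/(\pi k)$. ∎

## C. Proofs for Section 5

We first prove the term shared by Theorems 5.1 and 5.2.

**Lemma C.1.** *In the setting of either theorem, success requires $n>(\log_4k)/\gamma$.*

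**Proof:** Take $M_\ell=be_\ell\pm2\varepsilon e_{k+1}$ with independent uniform signs. Here $b=1$ in $\ell_\infty$ norm and $b=1/4$ in $\ell_1$ norm. Each of $M_1,\dots,M_{k-1}$ is observed without noise with probability $\gamma$, and $M_k$ is observed otherwise. All the hypotheses hold.

Suppose $\gamma n\le\log_4k$. Each of the first $k-1$ vertices is missed with probability $(1-\gamma)^n\ge4^{-\gamma n}\ge1/k$. Multinomial counts are negatively associated, so all of these vertices are seen with probability at most $(1-1/k)^{k-1}\le1/2$. An output with error $\varepsilon$ determines every sign, and the sign of an unseen vertex is guessed correctly with probability $1/2$. So the learner fails with probability at least $1/4$. ∎

**Intuition.** For Theorem 5.1 we encode a vertex as a linear function over a large finite field. Pure points lie on its graph, and a few labelled ones determine it. Without labels they are hidden among random points, and each pure point carries only about $\ln(\gamma/p)$ nats of information instead of $\ln(1/p)$.

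**Proof: (Of Theorem 5.1)** Put $C_2=\max(1/\tau,(20/\eta)^2)$. Let $q$ be the least power of two with $q\ge C_2/p$, and let $r=\lfloor\eta N/10\rfloor\ge1$.

The space has one unit vector $e_x$ for each $x\in\mathbf F_q^r$, and $k-1$ further unit vectors $f_2,\dots,f_k$. For a uniformly random $u\in\mathbf F_q^r$, set $M_1=f_2+e_u$ and $M_\ell=f_\ell$ for $\ell\ge2$. In $\ell_\infty$ norm this set has diameter $1$ and is $1/2$-separated.

For $z\in\mathbf F_q^r$ and $y\in\mathbf F_q$, let $a(z,y)=\sum_{x:\langle x,z\rangle=y}e_x$. A data point has type $\ell$ with probability $\gamma$ for each $\ell\ne2$, and type $2$ otherwise.

- Type 1: $A=f_2+a(z,y)$, with $z$ uniform and $y=\langle u,z\rangle$.
- Type 2: $A=f_2+a(z,y)$, with $(z,y)$ uniform.
- Type $\ell\ge3$: $A=f_\ell$.

Let $E_\ell$ be the event that the type is $\ell$. Given $E_\ell$, the vector $\xi=A-M_\ell$ has entries in $\{0,1\}$, each with mean at most $1/q$. For $\|v\|_1\le1$, Markov's inequality gives $\Pr(|v\cdot\xi|>\tau\mid E_\ell)\le1/(q\tau)\le p$. This proves (V) and (T).

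For $N$ points of one type, $Z\le\eta^{-1}\max_x\sum_j\xi_j(x)$. With $\lambda=\frac12\ln q$, each of these $q^r$ sums satisfies $\mathbf Ee^{\lambda\sum_j\xi_j(x)}\le e^{N/\sqrt q}$. Hence
$$\mathbf EZ\le\frac1\eta\cdot\frac{r\ln q+N/\sqrt q}{\lambda}\le\frac{2r}\eta+\frac{2N}{\eta\sqrt q}\le0.3N.$$
So $N$ is adequate.

We may help the learner by revealing $(z,y)$ for points of types 1 and 2, without saying which of the two types occurred. Let $Q_u$ be the law of one observation. Let $Q$ be the law obtained when type 1 is generated like type 2.

On the event $y=\langle u,z\rangle$, the ratio $dQ_u/dQ$ is at most $1+2\gamma q$, because types 1 and 2 have total probability at least $1/2$. Elsewhere the ratio is at most $1$. That event has $Q_u$-probability at most $\gamma+1/q\le2\gamma$. So $\mathrm{KL}(Q_u\|Q)\le2\gamma\ln(1+2\gamma q)$.

An output with error $\varepsilon$ determines $u$. By Fano's inequality, success requires
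$$2n\gamma\ln(1+2\gamma q)\ \ge\ 0.9\,r\ln q-\ln2\ \ge\ \tfrac12\,r\ln(1/p).$$
Since $q\le2C_2/p$, we have $\ln(1+2\gamma q)\le C(\varepsilon,\tau)\ln(\gamma/p)$. Also $r\ge\eta N/20$. Thus $n\ge c(\varepsilon,\tau)N\Lambda/\gamma$. Combine this with Lemma C.1. ∎

**Proof: (Of Theorem 5.2)** We use Assouad's method. Put $d'=d-k\ge d/2$ and $a=4\varepsilon/d'$. Let $M_1=(e_1/4,\ a\chi)$ with $\chi$ uniform in $\{-1,1\}^{d'}$, and let $M_\ell=(e_\ell/4,\ 0)$ for $\ell\ge2$. Then (S) holds.

The latent point is always a vertex. It equals $M_1$ with probability $\gamma$, and each other vertex with probability at least $\gamma$. Only $M_1$ is perturbed, by Gaussian noise of covariance $\frac{\sigma^2}{4d'}I$ in the last $d'$ coordinates. For $v$ in the cube, $v\cdot\xi$ has variance at most $\sigma^2/4$. This gives the quartile condition, and an overshoot probability of at most $e^{-2\tau^2/\sigma^2}\le p$.

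The sample laws for two sign vectors that differ in one place have relative entropy $128n\gamma\varepsilon^2/(d'\sigma^2)$. Suppose this is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. So every estimate of $\chi$ has at least $3d'/8$ wrong signs in expectation.

On the other hand, in an output with error $\varepsilon$ the first $k$ coordinates identify $\widehat M_1$, and at most $\varepsilon/a=d'/4$ of its signs are wrong. A successful learner therefore makes at most $(0.9/4+0.1)d'<3d'/8$ sign errors in expectation. This is a contradiction, so $n\ge cd\sigma^2/(\gamma\varepsilon^2)$. Combine this with Lemma C.1. ∎

**Proof: (Of Theorem 5.3)** In each case we give one law of $A$ that is consistent with two polytopes, such that no output has error $\varepsilon$ for both.

For part 1, put mass $\gamma$ on each of $(1/2,\pm2\varepsilon)$ and the remaining mass on the origin. The two polytopes are the segments from the origin to these points.

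For parts 2 and 3, let $K_\pm$ be the triangle with base vertices $(-1/2,0),(1/2,0)$ and apex $a_\pm=(\pm2\varepsilon,\delta)$. Both satisfy (S), and their apexes are $4\varepsilon$ apart. Over the abscissa of the other apex, each triangle has height
$$\delta\,\frac{1/2-2\varepsilon}{1/2+2\varepsilon}\ \ge\ \delta-8\varepsilon\delta.\tag{C.1}$$
Put $\Delta=16\varepsilon\delta\le\delta$ and $b_\pm=a_\pm-(0,\Delta)$. Give mass $\gamma$ to each of $a_\pm$, mass $1/4$ to each of $b_\pm$, and mass $1/4-\gamma\ge\gamma$ to each base vertex. By (C.1), all six points are within $8\varepsilon\delta$ of either triangle. This proves part 2.

For part 3, consider $K_+$. Set $P=A$ unless $A\in\{a_-,b_-\}$. In that case let $P$ be the mean of these two points, weighted by their masses. This mean lies $\Delta/(1+4\gamma)\ge8\varepsilon\delta$ below $a_-$, so it belongs to $K_+$ by (C.1).

Given this value of $P$, the perturbation has mean zero. With probability at most $4\gamma$ we have $A=a_-$ and $\|\xi\|\le\Delta$. Otherwise $\|\xi\|\le4\gamma\Delta$. Hence
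$$\mathbf E[\|\xi\|^\alpha\mid P]\le8\gamma\Delta^\alpha\le\gamma\,(128\varepsilon\delta)^\alpha.$$
The construction for $K_-$ is symmetric. ∎
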